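# Deterministic Group Testing under Arbitrary Count Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many non-adaptive queries identify every hidden set of at most $k$ out of $n$ elements, when a query returns an arbitrary function $f$ of the number of hidden elements it contains. Kowalski and Pajak settled this, up to polylogarithmic factors, for the count capped at $\alpha$, and asked about other feedback functions. Call $t$ a *threshold* of $f$ if $f(t)\ne f(t-1)$, and let $f$ have $q$ thresholds with sum $\sigma$. We prove that $\widetilde\Omega(k+\min\{k^2/\sigma,\,n/q\})$ queries are always necessary. If each count may start from a chosen initial value, we match this bound for *every* $f$, with explicit queries and polynomial-time decoding. For Group Testing with a single threshold $t$, the lower bound improves from $\Omega(k^2/t^2)$ to $\Omega(k^2/t)$.

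Without initial values, and for $n\ge k^3$, the same formula holds for almost every capped feedback, while periodic feedbacks obey a dichotomy. Finally, when $|K|$ is known, $k^{1/3}$ consecutive thresholds already allow a near-linear number of queries.

## 1 Introduction

Group Testing, which goes back to Dorfman [9], asks to recover an unknown set $K$ of at most $k$ elements from a universe $N$ of size $n$. A query is a set $Q\subseteq N$, and in this paper its answer is $f(|Q\cap K|)$ for a known *feedback function* $f$. The queries are fixed in advance and must work for every $K$. Their smallest possible number is the *query complexity*. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $n$.

If $f$ only tells zero from non-zero, the query complexity is roughly $k^2$ for large $n$. If $f$ is the identity, it is roughly $k$. Kowalski and Pajak [17] connected these cases by showing that the feedback $\min\{j,\alpha\}$ has complexity $\widetilde\Theta(k+\min\{k^2/\alpha^2,n/\alpha\})$. They left other capped feedbacks open. The underlying question, also raised in [15], is which property of a feedback function determines its query complexity.

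Our answer uses the thresholds of $f$, their number and their sum:
$$T=\{t\ge1: f(t)\ne f(t-1)\},\qquad q=|T|,\qquad \sigma=\sum_{t\in T}t .$$
The answer is complete when each query may carry an *offset* $s\ge0$, fixed in advance, and returns $f(|Q\cap K|+s)$. If queries are implemented as counters, as in the applications of [17], an offset is just the initial value of a counter. In pooled testing it is a number of known positive samples added to the pool. Offsets are an addition to the model of [17], so we also study what happens without them.

### 1.1 Our results

| Feedback | Offsets | Previous work | This paper |
|---|---|---|---|
| any $f$ | yes | capped count [17] | $\widetilde\Theta(k+k^2/\sigma)$, explicit |
| threshold selectable in $[\alpha]$ | yes | $\Omega(k^2/\alpha^2)$ [17] | $\widetilde\Theta(k^2/\alpha)$, explicit |
| fixed threshold $t$ (†) | no | $\Omega(k^2/t^2)$ [8] | at least $k^2/(4t)$ |
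| periodic, cap $\alpha$ | no | parity: $\widetilde O(k^2/\alpha)$ [15] | $\widetilde\Theta(k+k^2/\alpha^2)$ or $\widetilde\Theta(k^2/\alpha)$ |
| random, cap $\alpha$ | no | $\Omega(k^2/\alpha^2)$ [17] | $\widetilde\Theta(k+k^2/\alpha^2)$ |
| $L$ consecutive thresholds (†) | no | $\widetilde O(k)$ at $L\approx\sqrt{k\log k}$ [7] | $\widetilde O(k)$ at $L=\lceil k^{1/3}\rceil$ |

*Table 1. Query complexity for $n\ge k^3$. In the rows marked (†), the hidden set has exactly $k$ elements.*

**Main result: an almost optimal polynomial-time algorithm for every feedback.**

**Theorem 1.** *For every non-constant feedback function, there is an explicit polynomial-time construction of*
$$\widetilde O\left(k+\min\left\{\frac{k^2}{\sigma},\frac nq\right\}\right)$$
*queries with offsets that solve Group Testing with polynomial-time decoding. If $T=\{1,\dots,\alpha\}$, all offsets can be taken to be zero.*

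A general $f$ need not reveal the count, even with several offsets; parity is an example. Our decoder therefore maintains an estimate of $K$ and uses only whether an answer agrees with that estimate. It may insert wrong elements, but each stage halves its bound on the number of errors.

**Lower bound.** The matching bound says that the thresholds of all queries must add up to $\Omega(k^2)$, however they are distributed among the queries.

**Theorem 2.** *Let each of $m$ queries be answered by its own feedback function, with threshold sets $T_1,\dots,T_m$, and put $\Sigma=\sum_i\sum_{t\in T_i}t$.*

*(i) If the queries solve Group Testing and $\sum_i|T_i|\le n-k$, then $\Sigma\ge k(k+1)/2$.*

*(ii) If they distinguish all sets of size exactly $k$ and $n>2k(m+1)$, then $\Sigma\ge k^2/4$.*

*In particular, with or without offsets, every feedback function requires $\widetilde\Omega(k+\min\{k^2/\sigma,n/q\})$ queries.*

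The lower bound of [17] hides an element by saturating its queries, at a cost of $\alpha$ elements per query. We instead steer each count away from the thresholds. An algebraic argument does this at a cost of one element per threshold, regardless of its height.

Thus, with offsets and $n\ge k^2$, a near-linear number of queries is possible exactly when $\sigma=\widetilde\Omega(k)$. The cap $\sqrt k$ found in [17] is the point where $1+2+\dots+\alpha$ reaches order $k$.

**Existential results.** Without offsets we must assume $f(0)\ne f(1)$, since otherwise a singleton cannot be told from the empty set. The additive structure of $T$ now matters as well.

**Theorem 3.** *Let $n\ge k^3$, $\alpha\le k$ and $f(0)\neq f(1)$, and forbid offsets.*

*(a) Let $f(j)=\varphi(\min\{j,\alpha\}\bmod g)$ for a fixed $g\ge2$. If $\varphi(\rho)\ne\varphi(\rho-1)$ for all $\rho\in\mathbb Z_g$, the query complexity is $\widetilde\Theta(k+k^2/\alpha^2)$. Otherwise it is $\widetilde\Theta(k^2/\alpha)$.*

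*(b) Let $f(2),\dots,f(\alpha)$ be independent and uniform in an alphabet of size at least two, and let $f$ be constant from $\alpha$ on. With probability at least $1-1/\alpha$, the query complexity is $\widetilde\Theta(k+k^2/\alpha^2)$.*

Part (a) shows that offsets cannot be removed from Theorem 1 in general. Part (b) shows that a typical feedback has the same complexity without them. For a feedback with both a floor and a cap, nested queries can partly replace offsets.

**Theorem 4.** *Let $1\le L\le\alpha\le k/2$ and $f(j)=\min\{\max\{j,\alpha-L\},\alpha\}$. There exist $\widetilde O\big(k+k^2/(\alpha^{1/2}L^{3/2})\big)$ queries without offsets that distinguish all sets of size exactly $k$.*

For $\alpha=\lfloor k/2\rfloor$ and $L=\lceil k^{1/3}\rceil$ this is $\widetilde O(k)$.

**Document structure.** Section 2 reviews related work and Section 3 fixes the model. Section 4 proves Theorem 1, Section 5 gives applications, and Section 6 constructs the tools. Section 7 contains the lower bounds and Section 8 the existential upper bounds. Section 9 lists what remains open.

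## 2 Previous and related work

For the classical feedback, $T=\{1\}$, Theorem 2(i) is essentially Bassalygo's quadratic bound (see [10]). For $T=\{1,\dots,\alpha\}$, Theorems 1 and 2 recover the query complexity determined in [17], up to polylogarithmic factors.

Klonowski, Kowalski and Pajak [15] describe a feedback by its cap and its number of output bits. They show that these two parameters do not determine the complexity. Their feedbacks may depend on the identities of elements, while ours depend only on counts.

Threshold Group Testing is due to Damaschke [6], who also used known positive elements to top up pools. For $|K|=k$ and a threshold $t\le k/2$, De Marco et al. [8] proved that $O(k^2t^{-1/2}\log n)$ non-adaptive queries suffice and $\Omega(\min\{k^2/t^2,n/t\})$ are necessary. We know of no better dependence on a growing $t$ in earlier lower bounds. De Marco, Jurdziński and Kowalski [7] achieved $O(k\log(n/k)/\log k)$ queries with about $\sqrt{k\log k}$ consecutive thresholds. Theorem 4 uses polynomially fewer thresholds at a polylogarithmic cost in queries.

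Monotone feedbacks with several thresholds were studied by Emad and Milenkovic [11]. Cheraghchi, Gabrys and Milenkovic [5] treat saturation and list general thresholds as an open problem. When a small probability of error is allowed, general monotone feedbacks are studied in [4] and selectable thresholds in [19]. The latter work simulates a count by repeating a pool with many thresholds. Our probes adapt this idea to arbitrary $f$.

Several other ingredients are known. Dispersers were combined with superimposed codes in [12] and [17]. Repeatedly halving a residual error is standard in sparse recovery; see [13]. Lemma 5 is the permanent lemma of [1], and a related polynomial argument for balancing families appears in [2]. The character sum in Lemma 6 follows [3]. Nested queries go back to Knuth's balancing argument [16].

## 3 The model and the problem

Let $N=[n]=\{1,\dots,n\}$ and $2\le k\le n$. Logarithms are binary. A feedback function is a function on the non-negative integers that is constant from $k$ on, so $T\subseteq[k]$.

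A query is a pair $(Q,s)$ with $Q\subseteq N$ and an integer $s\ge0$. Its answer is $f(|Q\cap K|+s)$. A sequence of queries *solves Group Testing* if distinct sets of size at most $k$ produce distinct sequences of answers. The construction and the decoder know $n$, $k$ and the table of $f$. *Explicit* means computable deterministically in time polynomial in $n$.

We repeatedly use the following fact. If two sets meet $Q$ in $j-1$ and $j$ elements, then $(Q,s)$ distinguishes them if and only if $j+s\in T$.

## 4 Polynomial-time constructions and decoding

### 4.1 Combinatorial tools

The three lemmas below are proved in Section 6.

**Probes.** Fix a positive integer $h$ for which $q_h=|T\cap[h,2h)|$ is positive.

**Lemma 1.** *For every $r\in[h]$ there is an explicit set $O_r$ of at most $\min\{r,\,1+(2h/q_h)\ln h\}$ offsets such that every $j\in[r]$ has $j+s\in T$ for some $s\in O_r$.*

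An *$r$-probe* on a set $S$ consists of the queries $(S,s)$ with $s\in O_r$. Suppose that the decoder holds an estimate $\hat K$, and let $E=K\triangle\hat K$ be its set of errors. The probe *fires* if one of its answers differs from the answer that $\hat K$ would produce. The decoder can test this, and two properties follow directly.

- **(P1)** If $S\cap E=\emptyset$, the probe does not fire.
- **(P2)** If $S\cap E=\{v\}$ and $|(S\cap K)\setminus\{v\}|<r$, the probe fires.

**Superimposed codes.** Let $\nu=\lceil\log n\rceil$.

**Lemma 2** ([14]). *For every integer $c\ge1$ there are a number $P_c\in(2c\nu,4c\nu]$ and a family $\mathcal R_c$ of $P_c^2$ sets, computable in time polynomial in $n$ and $c$, with the following properties. Every element lies in exactly $P_c$ sets, and two distinct elements share at most $\nu$ sets. In particular, if $|X|\le c$, then more than half of the sets containing an element $v$ avoid $X\setminus\{v\}$.*

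**Buckets.**

**Lemma 3.** *There is an integer $\lambda=\operatorname{polylog}n$ such that, for every $\ell\in[n]$, there is an explicit family $\mathcal W_\ell$ of at most $2\lambda\ell$ sets, called buckets, with the following properties. Every element lies in at most $\lambda$ buckets. For any $X,Y\subseteq N$, all but at most $\ell-1$ elements of $N$ lie in some bucket $S$ with*
$$|S\cap X|\le5\lambda|X|/\ell\quad\text{and}\quad|S\cap Y|\le5\lambda|Y|/\ell .$$

### 4.2 Construction of queries, decoding and analysis

Define the polylogarithmic parameters
$$c_2=200\lambda^3,\qquad\gamma=8\lambda P_{c_2},\qquad c_1=5\lambda\gamma .$$

**Queries of one stage.** For $d\in[k]$, put $\ell_1=\lceil d/\gamma\rceil$, $\ell_2=\lceil d/4\rceil$ and $r=\lfloor5\lambda\gamma k/d\rfloor+1$. Stage $d$ has two layers. For $i=1,2$, layer $i$ has an $r$-probe on $S\cap R$ for every $S\in\mathcal W_{\ell_i}$ and $R\in\mathcal R_{c_i}$. The stage has $\widetilde O(d)$ probes, and each element lies in polylogarithmically many of them.

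**Decoding of one stage.**

1. For each bucket $S$ of layer 1, list the elements $v\in S$ for which more than half of the probes on $S\cap R$, with $R\ni v$, fire. Discard the list if it has more than $5\lambda d/\ell_1$ elements. Let $X$ be the union of the remaining lists.
2. Call a probe of layer 2 *private* to $v$ if its set meets $X$ exactly in $\{v\}$. Let $F$ be the set of those $v\in X$ for which some private probe fires. Replace $\hat K$ by $\hat K\triangle F$.

**Lemma 4.** *If $|E|\le d$ and the probes satisfy (P1) and (P2), then the new estimate has at most $d/2$ errors.*

*Proof.* The discarding rule gives
$$|X|\le2\lambda\ell_1\cdot5\lambda d/\ell_1=10\lambda^2d .$$
This bound does not depend on $\gamma$, which is what allows us to choose $c_2$ before $\gamma$.

Consider a bucket $S$ of layer 1 with $|S\cap E|\le5\lambda d/\ell_1$ and $|S\cap K|\le5\lambda k/\ell_1$. Then $|S\cap E|\le c_1$ and $|S\cap K|<r$. For each $v\in S$, more than half of its probes in this bucket avoid $E\setminus\{v\}$. By (P1) and (P2), these probes fire exactly when $v\in E$. So the list of $S$ equals $S\cap E$ and is kept. Lemma 3, applied to $E$ and $K$, now gives
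$$|E\setminus X|\le\ell_1-1<d/\gamma .$$

Call $v\in X$ *spoiled* if one of its private probes meets $E\setminus X$. An element lies in at most $\lambda P_{c_2}$ probes of layer 2, and a probe is private to at most one element. Hence at most $\lambda P_{c_2}d/\gamma=d/8$ elements are spoiled. By (P1), an unspoiled element of $X\setminus E$ is not in $F$.

Apply Lemma 3 to $X$ and $K$. All but fewer than $d/4$ elements lie in a bucket $S$ of layer 2 with $|S\cap X|\le c_2$ and $|S\cap K|\le20\lambda k/d<r$. By Lemma 2, such an element $v\in X$ has a private probe inside $S$. If $v$ is unspoiled and belongs to $E$, this probe fires by (P2), so $v\in F$.

The number of remaining errors is therefore at most $d/\gamma+d/8+d/4\le d/2$. ∎

*Proof of Theorem 1.* Let $d_0=\lceil10\lambda\gamma k/h\rceil$. Start from $\hat K=\emptyset$ and $d=k$. While $d\ge d_0$, run stage $d$ and replace $d$ by $\lfloor d/2\rfloor$. In these stages $r\le\lfloor h/2\rfloor+1\le h$, so Lemma 1 supplies the probes. Each stage uses $\widetilde O(dr)=\widetilde O(k)$ queries. Afterwards $|E|<d_0$, and we finish in one of two ways.

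*First ending.* Place an $h$-probe on every set of $\mathcal R_{2d_0}$. An element $v$ lies in more than $4d_0\nu$ of these sets. At most $d_0\nu$ of them meet $E\setminus\{v\}$. At most $k\nu/h\le d_0\nu$ of them contain $h$ or more elements of $K\setminus\{v\}$. The others form a majority, and they fire exactly when $v\in E$. A majority vote therefore finds $E$. The number of queries is
$$\widetilde O(d_0^2\cdot h/q_h)=\widetilde O\big(k^2/(hq_h)\big).$$

*Second ending.* Continue the stages until $d=0$, implementing their probes as follows. Split each probed set into as few pieces of size at most $h$ as possible, and place an $h$-probe on every piece. Say that the set fires if some piece fires. Then (P1) and (P2) hold for every $r$, since a piece containing $v$ has fewer than $h$ other elements. A stage with $d<d_0$ has $\widetilde O(d+n/h)=\widetilde O(n/h)$ pieces. So this ending uses $\widetilde O(n/q_h)$ queries.

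There are at most $1+\log k$ powers of two $h\le k$. One of them has $2hq_h\ge\sigma/(1+\log k)$, and one has $q_h\ge q/(1+\log k)$. The better choice of $h$ and of the ending gives the stated bound. No query depends on an answer, and all steps take polynomial time.

If $T=[\alpha]$, take $h=\alpha$ and $O_r=\{0\}$ instead. The two endings then cost $\widetilde O(k^2/\alpha^2)$ and $\widetilde O(n/\alpha)$. ∎

## 5 Applications

**Selectable thresholds.** Suppose that each query may compare its count with at most $q$ freely chosen numbers in $[\alpha]$, where $q\le\alpha\le k$. The query complexity is
$$\widetilde\Theta\Big(k+\frac1q\min\Big\{\frac{k^2}\alpha,\,n\Big\}\Big).$$
The lower bound follows from Theorem 2(i) and counting. For the upper bound, apply Theorem 1 to $f(j)=\min\{\max\{j,\alpha-q\},\alpha\}$. This feedback has $\sigma\ge\alpha q/2$, and an offset only lowers its thresholds. The case $q=1$ determines the zero-error complexity of the model of [19].

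**Coarse counters.** Let $n\ge k^2$ and allow offsets. A counter that saturates at $\alpha$ and rounds down to multiples of $b\le\alpha$ has $\sigma=\Theta(\alpha^2/b)$. It allows $\widetilde O(k)$ queries exactly when $\alpha=\widetilde\Omega(\sqrt{bk})$. A counter that reports only the binary length of the capped count has $\sigma=\Theta(\alpha)$. Up to polylogarithmic factors, it is no stronger than a single comparator.

**A fixed threshold.** For $n\ge k^3$, Theorem 2(ii) shows that a threshold $t$ requires at least $k^2/(4t)$ queries, even when $|K|=k$ is known. This reduces the gap left in [8] from $\widetilde O(t^{3/2})$ to $\widetilde O(t^{1/2})$.

## 6 Constructions of combinatorial tools

*Proof of Lemma 1.* Say that $s$ covers $j$ if $j+s\in T$. Every $j\in[h]$ is covered by at least $q_h$ of the offsets $0,\dots,2h-1$, namely by $t-j$ for $t\in T\cap[h,2h)$. So some offset covers at least a fraction $q_h/(2h)$ of any given subset of $[r]$. Choose offsets greedily. Each step covers a new number, and after $u$ steps at most $re^{-uq_h/(2h)}$ numbers remain. Both bounds follow. ∎

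*Proof of Lemma 2.* Let $P_c$ be a prime in $(2c\nu,4c\nu]$. Give the elements $v$ distinct polynomials $\psi_v$ of degree at most $\nu$ over $\mathbb F_{P_c}$. Take the sets $\{v:\psi_v(x)=y\}$ for $x,y\in\mathbb F_{P_c}$. Two distinct polynomials agree at no more than $\nu$ points. ∎

*Proof of Lemma 3.* We use the dispersers of Ta-Shma, Umans and Zuckerman [18]. For every $\ell\le n$, they give an explicit bipartite graph with left side $N$, left degree $D=\operatorname{polylog}n$, and $M=\Omega(\ell D/\log^3n)$ right vertices, in which any $\ell$ left vertices have at least $M/2$ neighbours. In particular, $M\le2\ell D$.

Choose $\lambda$ so that $D\le\lambda$ and $M\ge\ell D/\lambda$ for all $\ell$. The buckets are the neighbourhoods of the right vertices. By counting edges, at most $\ell D/(5\lambda)\le M/5$ buckets violate the inequality for $X$, and likewise for $Y$. Since $2M/5<M/2$, fewer than $\ell$ elements have all their buckets among these. ∎

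## 7 Lower bounds

**Lemma 5** ([1]). *If a real $w\times w$ matrix $A$ has non-zero permanent, then for every $b\in\mathbb R^w$ there is $z\in\{0,1\}^w$ such that $Az+b$ has no zero coordinate.*

*Proof.* Let $\Phi(z)=\prod_i(Az+b)_i$. In the sum of $(-1)^{w-|z|}\Phi(z)$ over $z\in\{0,1\}^w$, every monomial that misses a variable cancels. Since $\deg\Phi\le w$, the sum equals the coefficient of $z_1\cdots z_w$, which is the permanent. So some $\Phi(z)$ is non-zero. ∎

Write $a(v)\in\{0,1\}^m$ for the vector that indicates which queries contain $v$.

*Proof of Theorem 2.* A *comparison* is a pair $(i,t)$ with $t\in T_i$.

**Part (i).** Go through the comparisons one by one. Give each $c=(i,t)$ a representative $v_c\in Q_i$ that has not been used yet, if one exists. At least $k$ elements $x_1,\dots,x_k$ remain unused. Every comparison whose query contains some $x_j$ has a representative, because $x_j$ was available to it.

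Let $X_j=\{x_1,\dots,x_j\}$ and
$$C_j=\{(i,t):t\in T_i,\ x_j\in Q_i,\ |Q_i\cap X_j|\le t\}.$$
A comparison $(i,t)$ lies in at most $t$ of the sets $C_j$, since $|Q_i\cap X_j|$ increases whenever $x_j\in Q_i$. Hence $\Sigma\ge\sum_j|C_j|$, and it suffices to prove the following.

**Claim A.** $|C_j|\ge k-j+1$.

Suppose that $|C_j|\le k-j$. Index the rows and columns of a matrix by $C_j$. In row $(i,t)$ and column $c$, put $1$ if $v_c\in Q_i$ and $0$ otherwise. The diagonal consists of ones, so the permanent is positive.

Apply Lemma 5 with $b_{(i,t)}=|Q_i\cap X_j|-t$. We obtain a set $K=X_j\cup\{v_c:z_c=1\}$ of size at most $k$ such that
$$|Q_i\cap K|\ne t\qquad\text{for all }(i,t)\in C_j .$$
Some query $Q_i$ distinguishes $K$ from $K\setminus\{x_j\}$. Then $x_j\in Q_i$, and $t=|Q_i\cap K|$ lies in $T_i$. Since $t\ge|Q_i\cap X_j|$, we have $(i,t)\in C_j$. This contradiction proves Claim A.

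**Part (ii).** Start from $N$, and repeatedly delete a set of at most $2k$ elements whenever this lowers the dimension of the affine hull of the remaining vectors $a(v)$. Since $n>2k(m+1)$, the process stops after at most $m$ deletions. It leaves a set $U$ with $|U|>2k$ whose affine hull survives the deletion of any $2k$ elements.

Choose distinct elements $x_j,y_j\in U$ for $j\le\lceil k/2\rceil$, and let $X_j=\{x_1,y_1,\dots,x_j,y_j\}$. Let $C_j$ consist of the comparisons $(i,t)$ for which $Q_i$ contains exactly one of $x_j,y_j$ and $|Q_i\cap X_j|\le t$. As before, $\Sigma\ge\sum_j|C_j|$. The next claim therefore gives $\Sigma\ge k^2/4$.

**Claim B.** $|C_j|\ge k-2j+2$.

Suppose that $w=|C_j|\le k-2j+1$. We view a vector in $\mathbb R^m$ as a column indexed by $C_j$, by placing its $i$-th coordinate in row $(i,t)$. The column $a(x_j)-a(y_j)$ has entries $\pm1$. So the matrix made of $w$ copies of it has permanent $\pm w!\ne0$.

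Replace its columns one at a time, calling the elements of $X_j$ and of previously chosen pairs *used*. At most $2k$ elements are ever used. By the choice of $U$, the vector $a(x_j)-a(y_j)$ is a linear combination of differences $a(v)-a(u)$ of unused elements of $U$. The permanent is linear in each column, so one such difference keeps it non-zero. We obtain disjoint pairs $(u_l,v_l)$, $l\le w$, outside $X_j$, whose differences form a matrix with non-zero permanent.

Choose a set $Z_0$ of size $k-1$ that contains $X_{j-1}$ and all $u_l$, and avoids $x_j$, $y_j$ and all $v_l$. This is possible because $2j-2+w\le k-1$ and $n>2k$. By Lemma 5, exchanging some of the $u_l$ for the corresponding $v_l$ gives a set $Z$ of size $k-1$ with
$$|Q_i\cap Z|+1\ne t\qquad\text{for all }(i,t)\in C_j .$$
Some query $Q_i$ distinguishes $Z\cup\{x_j\}$ from $Z\cup\{y_j\}$. It contains exactly one of $x_j,y_j$, and $t=|Q_i\cap Z|+1$ lies in $T_i$. Since $t\ge|Q_i\cap X_j|$, we have $(i,t)\in C_j$. This contradiction proves Claim B.

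**The final assertion.** A query with offset $s$ is answered by the function $j\mapsto f(j+s)$. This function has at most $q$ thresholds, with sum at most $\sigma$. Part (i) gives
$$m\ge\min\Big\{\frac{n-k+1}{q},\ \frac{k(k+1)}{2\sigma}\Big\}.$$
Moreover, $f$ takes at most $q+1$ values and there are at least $2^k$ hidden sets, so $m\ge k/\log(q+1)$. If $n\ge2k$, these two bounds together give the assertion. If $n<2k$, the second suffices. ∎

The next lemma holds only without offsets.

**Lemma 6.** *Fix $g\ge2$ and let $n\ge k^3$. If $T\subseteq[\alpha]$ avoids a residue class $\rho$ modulo $g$, then Group Testing without offsets requires $\Omega(k^2/(\alpha\log k))$ queries.*

*Proof.* We may assume $m\le k^2/(2\log g)$. View the vectors $a(v)$ in $\mathbb Z_g^m$. Repeatedly delete at most $k$ elements whenever this shrinks the subgroup that the remaining vectors generate. There are at most $m\log g$ deletions, so the final set $U$ has at least $k$ elements.

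Choose distinct $x_1,\dots,x_{\lfloor k/2\rfloor}\in U$, and put $X_j=\{x_1,\dots,x_j\}$. Let $I_j$ index the queries with $x_j\in Q_i$ and $|Q_i\cap X_j|\le\alpha$. Each query occurs in at most $\alpha$ of the sets $I_j$, so some $j$ has $w=|I_j|\le m\alpha/\lfloor k/2\rfloor$.

Let $\theta=\cos(\pi/g)$, and choose a positive integer $J=O(\log k)$ with $g\theta^J\le1/(2k)$. It suffices to show that $Jw\log g>k/2$. Suppose otherwise.

Restrict all vectors to the coordinates $I_j$, and let $H$ be the group generated by $U$. Every generating set of $H$ contains one of size at most $w\log g$. By the choice of $U$, we can successively pick disjoint sets $B_1,\dots,B_J\subseteq U\setminus X_j$ of at most this size, each generating $H$.

Let $Y$ be a uniformly random subset of $\bigcup_lB_l$. For a character $\chi$ of $H$, let $n_l(\chi)$ count the $v\in B_l$ with $\chi(a(v))\ne1$. For non-trivial $\chi$, the inequality of arithmetic and geometric means gives
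$$\Big|\mathbb E\,\chi\Big(\sum_{v\in Y}a(v)\Big)\Big|\le\theta^{\sum_ln_l(\chi)}\le\frac1J\sum_l\theta^{Jn_l(\chi)} .$$
A character is determined by its values on any one $B_l$. Hence the right-hand side, summed over non-trivial characters, is at most $(1+g\theta^J)^k-1<1$. By Fourier inversion, $\sum_{v\in Y}a(v)$ takes every value in $H$ with positive probability.

Choose $Y$ so that the vectors of $K=X_j\cup Y$ sum to $\rho\,a(x_j)$. Then $|K|\le k$. Every query containing $x_j$ meets $K$ either in more than $\alpha$ elements or in a number congruent to $\rho$. So no query distinguishes $K$ from $K\setminus\{x_j\}$, a contradiction. ∎

## 8 Existential upper bounds

All offsets in this section are zero, and $C$ is a sufficiently large absolute constant. For a binomial variable $Z$ with mean $\mu$ we use the Chernoff bounds
$$\Pr[Z\le\mu-x]\le e^{-x^2/(2\mu)},\quad\Pr[Z\ge\mu+x]\le e^{-x^2/(2\mu+x)},\quad\Pr[Z\ge x]\le(e\mu/x)^x .$$
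The last expression is at most $2^{-x}$ when $x\ge6\mu$.

We draw queries in independent *blocks*. The next lemma lets us take separate union bounds over the difference of two sets and over the sets themselves.

**Lemma 7.** *Let $d,\kappa\ge1$ and $\Lambda\ge4$. Suppose that a random block has at most $n^{4d}$ good events, each of probability at least $\pi$. Suppose also that it has at most $n^{2\kappa}$ bad events, each of probability at most $\pi e^{-\Lambda}$. Then there are $O(\pi^{-1}(d+\kappa/\Lambda)\log n)$ blocks such that, for every good event and every bad event, some block satisfies the former and not the latter.*

*Proof.* Draw $M$ blocks, where $M$ is the least integer with $\mu=M\pi\ge48(d+\kappa/\Lambda)\ln n$. A good event occurs at most $\mu/2$ times with probability at most $e^{-\mu/8}\le n^{-6d}$. A bad event occurs at least $\mu/2$ times with probability at most $(2e^{1-\Lambda})^{\mu/2}\le e^{-\Lambda\mu/4}\le n^{-12\kappa}$. With positive probability, none of these deviations happens. ∎

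### 8.1 Periodic and random feedback

For distinct sets $K,K'$, write $E=K\triangle K'$ and $G=K\cap K'$. We treat separately each power of two $d$ with $d\le|E|<2d$.

*Proof of Theorem 3(a).* In the first case $T=[\alpha]$, and Theorems 1 and 2 apply. In the second case Lemma 6 gives the lower bound. For the upper bound, note that $T$ contains every $t\le\alpha$ with $t\equiv1\pmod g$.

Put each element in $Q$ independently with probability $p=\frac1{4g}\min\{1/d,\alpha/k\}$. Then $|Q\cap E|=1$ with probability at least $dp/2=\Omega(\alpha/k)$.

Split $G$ into $g$ equal parts and fewer than $g$ leftover elements. The query avoids the leftovers with probability at least $3/4$. By Markov's inequality, it meets a given part in fewer than $\alpha/g$ elements with probability at least $1/2$. So there is a residue modulo $g$ such that, with probability at least $1/(2g)$, this count is below $\alpha/g$ and has that residue. The parts are independent and identically distributed. Hence, with probability at least $\frac34(2g)^{-g}$, the number $|Q\cap G|$ is below $\alpha$ and divisible by $g$.

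Therefore $Q$ distinguishes $K$ and $K'$ with probability $\Omega(\alpha/k)$. By a union bound over all pairs, $O(k^2\alpha^{-1}\log n)$ queries suffice for each $d$. ∎

*Proof of Theorem 3(b).* The lower bound follows from Theorem 2, since $\sigma\le\alpha^2$. Let $u=\lceil3\log(\alpha+1)\rceil$ and $b=u^3$.

**Claim C.** With probability at least $1-1/\alpha$, the set $T$ meets every sumset $A+B\subseteq[\alpha]$, where $A$ and $B$ are sets of $b$ non-negative integers.

Take any $A'\subseteq A$ of size $u$. Since $|A'-A'|\le u^2$, a greedy choice gives $B'\subseteq B$ of size $u$ with $|A'+B'|=u^2$. The numbers in $[\alpha]$ are thresholds independently, each with probability at least $1/2$. A union bound over $A'$ and $B'$ bounds the failure probability by $(\alpha+1)^{2u}2^{-u^2}\le1/\alpha$. This proves Claim C.

Fix such a $T$ and put $\beta=Cb\log n$. Since $1\in T$, a query distinguishes $K$ and $K'$ if it meets $K\cup K'$ in a single element that belongs to $E$. If $\alpha\le\beta$, the family $\mathcal R_{2k}$ contains such a query and has size $\widetilde O(k^2/\alpha^2)$. So let $\alpha>\beta$. Classify pairs further by the power of two $\kappa$ with $\kappa\le|K\cup K'|<2\kappa$.

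*Case 1: $\kappa\le\beta d$.* A random query of density $1/(2\kappa)$ has the property just described with probability at least $1/(6\beta)$. Thus $O(\beta k\log n)$ queries suffice.

*Case 2: $\kappa>\beta d$.* Here $\kappa/2\le|G|<2\kappa$. Let $p=\frac1{100b}\min\{1/d,\alpha/\kappa\}$. A block uses disjoint sets $S,A_1,\dots,A_b,B_1,\dots,B_b$. Independently of the other elements, each element joins any given one of them with probability $p$, and none of them with the remaining probability. The queries of the block are
$$S\cup A_1\cup\dots\cup A_i\cup B_1\cup\dots\cup B_j,\qquad i,j\in[b].$$

The good event for $E$ is that exactly one element of $E$ joins any of the sets, and that it joins $S$. Its probability is at least $\pi=dp/2$.

The bad event for $G$ is that some $A_i$ or $B_j$ avoids $G$, or that the sets together contain at least $\alpha$ elements of $G$. Its probability is at most $2be^{-p\kappa/2}+2^{-\alpha}$. We have $\alpha\ge p\kappa\ge(C/100)\log n$ and $\pi\ge n^{-O(1)}$. So this probability is at most $\pi e^{-\Lambda}$ for $\Lambda=p\kappa/4$.

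Suppose that the good event holds and the bad event fails. Then each query of the block meets $K$ and $K'$ in $t-1$ and $t$ elements, in some order. As $i$ and $j$ vary, $t$ runs over a sumset as in Claim C. Hence some query distinguishes the two sets.

By Lemma 7, the number of queries needed is $\widetilde O(1/p+1/(dp^2))=\widetilde O(k+k^2/\alpha^2)$. Summing over $d$ and $\kappa$ completes the proof. ∎

### 8.2 A short interval of thresholds

*Proof of Theorem 4.* If $L<C\log n$, use only the threshold $\alpha$ and the bound $O(k^2\alpha^{-1/2}\log n)$ of [8] (or Lemma 2 if $\alpha=1$). So let $L\ge C\log n$.

Fix a power of two $d\le k$, and consider pairs of $k$-sets for which $d'=|K\setminus K'|$ lies in $[d,2d)$. Put $p_0=\alpha/k$, $\varepsilon=2^{-12}$ and
$$\delta=\Big\lceil\frac{\sqrt{dp_0}}{23}\Big\rceil,\quad W=L+\delta-1,\quad\Gamma=\min\Big\{W,\frac{Ck\log n}{d}\Big\},\quad R=\varepsilon\sqrt{\alpha\Gamma/2}.$$
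Then $C\log n\le\Gamma\le W\le2\alpha$, and so $R\le\varepsilon\alpha$.

A block gives every element an independent uniform label in $[0,1]$. Let $Q(p)$ be the set of elements with label at most $p$. The block asks $Q(p)$ for $p$ in a grid from $(\alpha-R)/k$ to $(\alpha+R)/k$, with spacing at most $W/(6k)$. This takes $O(1+R/W)$ queries.

Write $D(p)=|Q(p)\cap K|-|Q(p)\cap K'|$, $p_1=(1-\varepsilon)p_0$ and $p_2=(1+\varepsilon)p_0$. The good event is that $D(p)\ge\delta$ for all $p\in[p_1,p_2]$. It is determined by the pair $(K\setminus K',K'\setminus K)$.

**Claim D.** The good event has probability at least $\pi=\frac1{64}\min\{1,dp_0\}$.

Pair the elements of $K\setminus K'$ with those of $K'\setminus K$. This writes $D(p_1)$ as a sum of $d'$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $V=2d'p_1(1-p_1)\ge d'p_0/2$, and its fourth moment is at most $V+3V^2$. By the Paley–Zygmund inequality and symmetry,
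$$\Pr\big[D(p_1)\ge\sqrt V/2\big]\ge\tfrac1{16}\min\{1,V\}.$$

Now condition on $Q(p_1)$. For a uniform label $\xi$, the process $\mathbf 1[\xi>p]/(1-p)$ is a martingale in $p$. Its increment over $[p_1,p_2]$ has conditional variance at most
$$\frac{p_2-p_1}{(1-p_1)^2(1-p_2)}\le32\varepsilon p_0 .$$
Since $|K|=|K'|$, the process $D(p)/(1-p)$ is a signed sum of $2d'$ independent martingales of this kind. By Kolmogorov's maximal inequality, it moves by $\sqrt V/4$ or more on $[p_1,p_2]$ with probability at most $16\cdot64\varepsilon d'p_0/V\le1/2$.

If $D(p_1)\ge\sqrt V/2$ and no such move occurs, then $D(p)\ge\sqrt V/16\ge\sqrt{dp_0}/23$ throughout. As $D(p)$ is an integer, Claim D follows.

The bad event for $K$ is that one of the following happens:

- the first query contains more than $\alpha$ elements of $K$;
- the last query contains fewer than $\alpha$ elements of $K$;
- the counts of two consecutive queries differ by more than $W$.

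Its probability is at most $2e^{-R^2/(4\alpha)}+n2^{-W}$. Since $\Gamma\ge C\log n$, this is at most $\pi e^{-\Lambda}$ for some $\Lambda=\Omega(\Gamma)$.

Suppose that the good event holds and the bad event fails. Take the first query whose count $x$ on $K$ exceeds $\alpha-L$. Then $x\le\alpha+\delta-1$. Its count $x'$ on $K'$ is at most $x-\delta$, so $x'<x$ and $x'<\alpha$. Hence $f(x')<f(x)$.

By Lemma 7, $\widetilde O(k/(\Gamma\pi))$ blocks suffice. It remains to count the queries.

*Case 1: $\Gamma=W$.* A block has $O(\sqrt{\alpha/W})$ queries, and $1/\pi=O(k/\alpha)$. The total is $\widetilde O(k^2/(\alpha^{1/2}W^{3/2}))$, and $W\ge L$.

*Case 2: $\Gamma<W$.* Then $k/d\le\Gamma\le2\alpha$, so $\pi=\Omega(1)$ and there are $\widetilde O(d)$ blocks. Each has $\widetilde O(1+\sqrt{\alpha k/d}/\delta)=\widetilde O(k/d)$ queries. The total is $\widetilde O(k)$.

Summing over $d$ proves the theorem. ∎

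## 9 Discussion of results and open directions

With offsets, the number and the sum of the thresholds determine the query complexity of every count feedback, up to polylogarithmic factors. We have not optimized those factors.

Without offsets, the classification is not complete. We have settled periodic and random feedbacks. For $L$ consecutive thresholds at height $\alpha$, Theorems 2 and 4 leave a gap of up to $\widetilde O(\sqrt{\alpha/L})$. In particular, the complexity of a single threshold $t$ still lies between $\Omega(k^2/t)$ and $\widetilde O(k^2/\sqrt t)$. By Theorem 1, any polynomial improvement of this lower bound must exploit the absence of offsets, as Lemma 6 does.

The query systems of Section 8 are not explicit, and we give no efficient decoder for them. It would also be interesting to find an analogue of $\sigma$ for the feedbacks of [15], which depend on the identities of elements.
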